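# A Two-Agent Proof that the Diver Checks Pareto-Optimality in House Markets with Strict Single-Peaked Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beynier, Maudet, Rey and Shams (2020) showed that their *Diver* procedure decides in linear time whether an allocation of $n$ houses to $n$ agents is Pareto-optimal. Preferences are strict and single-peaked on a known axis, and a preference query costs constant time. Their proof justifies a positive answer by a serial dictatorship and a negative answer by a trading cycle. We give a self-contained proof that uses neither: in both directions, it follows just two agents who envy each other. The proof also shows that the Diver can be run with at most $3n$ pairwise comparisons, so the agents need to send at most $3n$ bits, against the original bound of $4n$.

## 1. Introduction

Before reallocating indivisible resources, one would like to know whether anything can be gained. In the *house markets* of Shapley and Scarf (1974), where each agent holds one resource, this means testing the current allocation for Pareto-optimality. For arbitrary strict preferences, cycle detection does this in time $O(n^2)$ (Abraham et al., 2005).

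Single-peaked preferences (Black, 1948) allow a faster test. Starting from the *Crawler* mechanism of Bade (2019), Beynier et al. (2020) designed the *Diver*, which scans the agents once along the axis. Their main theorem says that the Diver terminates, answers correctly and takes time $O(n)$, each preference query counting as one step.

Their proof is the only one we know of. It is briefly written, but its correctness part rests on four claims:

1. When the Diver accepts, every agent has been removed. This is a backward induction.
2. Every removed agent, including those removed while backtracking, leaves with her best remaining resource.
3. An allocation obtained by such successive choices is Pareto-optimal. This is the serial dictatorship argument, for which they refer to Bade.
4. When the Diver rejects, a segment of the waiting agents forms an improving cycle with the current agent. Checking this requires the invariant that each waiting agent envies the next.

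In this note we prove the same theorem without any of these claims. When the Diver rejects, it has just met two agents who envy each other. Conversely, any Pareto improvement contains two agents moving towards each other, and the left one waits until the scan reaches the right one. Accepting runs need no separate analysis.

The role of pairs in this domain is known. Damamme et al. (2015) and Beynier et al. (2021) showed that an allocation with no improving swap is Pareto-optimal, the latter by way of worst-restrictedness. We also recall an argument with neighbouring agents who move in opposite directions from Mandal (2025), which we cite from memory. We claim no novelty for that result or that device. Our contribution is to apply the device directly to a run of the Diver. No earlier result is assumed.

We fix the model (Section 2), state the procedure (Section 3), and then prove the theorem (Section 4).

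## 2. Preliminaries

There are $n$ agents and $n$ resources, and an *allocation* is a bijection between them. The resources lie on a known axis $r_1 \lhd \dots \lhd r_n$. We call $a_i$ the agent who holds $r_i$ in the initial allocation $\pi^0$. Numbering the agents in this way amounts to inverting a permutation and takes time $O(n)$.

Agent $a_i$ has a strict linear order $\succ_i$ over the resources, and $top_R(a_i)$ is her favourite resource in a set $R$. As in the original analysis, a query "is $r \succ_i r'$?" costs constant time. It may be answered by the agent or read from a table of ranks.

**Definition 1.** The order $\succ_i$ is *single-peaked* if, for some $p$,
$$r_p \succ_i r_{p-1} \succ_i \dots \succ_i r_1 \quad\text{and}\quad r_p \succ_i r_{p+1} \succ_i \dots \succ_i r_n .$$

We assume that every $\succ_i$ is single-peaked.

**Definition 2.** An allocation $\pi \neq \pi^0$ *Pareto-dominates* $\pi^0$ if every agent whose resource changes prefers her new one. If there is no such $\pi$, then $\pi^0$ is *Pareto-optimal*.

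We write $i \to k$, and say that $a_i$ *envies* $a_k$, when $r_k \succ_i r_i$. Single-peakedness enters only through the following fact.

**Observation 1.** *The agents envied by $a_i$ form a possibly empty block of consecutive agents, lying either immediately to her right or immediately to her left.*

*Proof.* By symmetry, suppose that her peak $r_p$ has $p \ge i$. She envies nobody on her left, she envies $a_{i+1}, \dots, a_p$, and her preferences decrease beyond $r_p$. ∎

## 3. The Diver

Below is Algorithm 2 of Beynier et al. (2020), with its sub-procedures written out. The set $R$ holds the available resources, and the list $D$ holds the indices of the waiting agents. Nobody can move past the end of the axis, so a test $r_i \succ_i r_{n+1}$ counts as true and $i \to n+1$ as false.

```
1  R ← {r_1, …, r_n};  D ← empty list
2  for j = 1, …, n do                                      // turn j
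3      if top_R(a_j) = r_j then                            // pick
4          remove r_j from R
5          while D is nonempty and its last entry d has r_d ≻_d r_{j+1} do
6              remove d from D and r_d from R
7      else if r_j ≻_j r_{j+1} then return "not PO"        // reject
8      else append j to D                                  // pass
9  return "PO"
```

Although line 3 mentions all of $R$, two comparisons determine the branch taken.

**Observation 2.** *Let $d$ be the last entry of $D$ at the start of turn $j$. The turn is a pass if and only if $j \to j+1$, and a rejection if and only if $j \to d$. (If $D$ is empty, $j \to d$ counts as false.)*

*Proof.* At that moment $D$ is an increasing list of indices below $j$, and $R$ consists of their resources together with $r_j, \dots, r_n$. So the neighbours of $r_j$ in $R$ are $r_d$ and $r_{j+1}$, when these exist. By Observation 1, $top_R(a_j) \ne r_j$ exactly when $j \to d$ or $j \to j+1$, and these two cases exclude each other. Line 7 rejects in the first case and line 8 passes in the second. ∎

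**Example 1.** Consider the following preferences.
$$
\begin{aligned}
a_1 &: r_3 \succ r_4 \succ r_2 \succ r_1, &\qquad a_2 &: r_3 \succ r_2 \succ r_4 \succ r_1,\\
a_3 &: r_3 \succ r_2 \succ r_1 \succ r_4, &\qquad a_4 &: r_2 \succ r_1 \succ r_3 \succ r_4.
\end{aligned}
$$
Agents $a_1$ and $a_2$ pass, and $a_3$ picks. The inner loop removes $2$ from $D$ and then stops, because $1 \to 4$. Turn 4 is a rejection, because $4 \to 1$. These last two facts say that $a_1$ and $a_4$ both gain by swapping.

## 4. Checking Pareto-optimality: two agents suffice

**Theorem 1** (Beynier et al., 2020). *For strict preferences that are single-peaked on a given axis, the Diver terminates, and it returns "PO" if and only if $\pi^0$ is Pareto-optimal. With constant-time comparisons, it runs in time $O(n)$.*

*Proof.* There are at most $n$ turns, each branch is chosen in constant time by Observation 2, and each index is removed from $D$ at most once. This gives termination and the time bound.

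Suppose that the Diver rejects at turn $j$, so that $j \to d$ for the last entry $d$ of $D$. The last test of turn $j-1$ found that $d \to j$: on line 7 if that turn was a pass, and on line 5 if it was a pick. Hence $a_d$ and $a_j$ both gain by swapping, and $\pi^0$ is not Pareto-optimal.

Conversely, suppose that some allocation Pareto-dominates $\pi^0$. Call an agent a *mover* if her resource changes. Movers trade among themselves, so the leftmost one moves right and the rightmost one moves left. Some mover $a_i$ therefore moves right while the next mover $a_j$ moves left. As no mover lies between them, $a_i$ moves at least as far as $r_j$, and $a_j$ at least as far as $r_i$. Observation 1 gives
$$
i \to k \quad (i < k \le j), \qquad\qquad j \to k \quad (i \le k < j).
$$
Assume that the Diver has not rejected before turn $j$. By the relations on the left, $i$ enters $D$ at turn $i$ and is not removed at turns $i+1, \dots, j-1$. At the start of turn $j$, the last entry $d$ of $D$ thus satisfies $i \le d < j$. By the relations on the right, $j \to d$, and the Diver rejects. ∎

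The last two paragraphs also reprove the swap result quoted in the introduction: a dominated allocation is rejected, and a rejection exhibits an improving swap.

Our time bound counts removals from $D$, as the original one does. Combined with Observation 2, the same count lowers the bound of $4n$ bits in Proposition 3 of Beynier et al. (2020).

**Proposition 1.** *Under the assumptions of Theorem 1, the Diver can be run with at most $3n$ pairwise comparisons, and hence with at most $3n$ bits sent by the agents.*

*Proof.* At turn $j$, first ask whether $j \to j+1$, and ask whether $j \to d$ only if the answer is no. If $a_j$ passes, charge her the first comparison and the one that later removes $j$ from $D$, if any. Otherwise, charge her the at most two comparisons that choose her branch and the one that stops the inner loop of turn $j$, if any. Every comparison is charged to some agent, and no agent is charged more than three. Each answer takes one bit. ∎

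## 5. Future work

Beynier et al. (2020) ask whether the Diver can be adapted to preferences with indifferences. Our argument does not settle this, because pairs no longer suffice when plateaus are allowed. Let $a_1$ rank $r_2 \succ r_1 \succ r_3$, let $a_2$ rank $r_2 \sim r_3 \succ r_1$, and let $a_3$ be indifferent among all three resources. Giving $r_2, r_3, r_1$ to $a_1, a_2, a_3$ respectively helps $a_1$ and hurts nobody, yet every swap either hurts someone or helps no one. An extension to that domain would have to detect longer exchanges.

## References

Abraham, D.J., Cechlárová, K., Manlove, D.F., Mehlhorn, K., 2005. Pareto optimality in house allocation problems. In: *Algorithms and Computation (ISAAC 2005)*, Springer, pp. 1163–1175.

Bade, S., 2019. Matching with single-peaked preferences. *Journal of Economic Theory* 180, 81–99.

Beynier, A., Maudet, N., Rey, S., Shams, P., 2020. An optimal procedure to check Pareto-optimality in house markets with single-peaked preferences. arXiv:2002.11660.

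Beynier, A., Maudet, N., Rey, S., Shams, P., 2021. Swap dynamics in single-peaked housing markets. *Autonomous Agents and Multi-Agent Systems* 35(2), article 20. arXiv:1906.10250.

Black, D., 1948. On the rationale of group decision-making. *Journal of Political Economy* 56, 23–34.

Damamme, A., Beynier, A., Chevaleyre, Y., Maudet, N., 2015. The power of swap deals in distributed resource allocation. In: *Proceedings of AAMAS 2015*, pp. 625–633.

Mandal, P., 2025. Efficient reallocation of indivisible resources: pair-efficiency versus Pareto-efficiency. Preprint (cited from memory).

Shapley, L., Scarf, H., 1974. On cores and indivisibility. *Journal of Mathematical Economics* 1, 23–37.
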